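\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\begin{frontmatter}

\title{Lexicographically safe strategies and the cost of unawareness
in random two-person games with almost tight game forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Gurvich from 1975, if all zero-sum games with a finite
two-person game form have saddle points, that is, if the form is tight,
then all its games have Nash equilibria (NE) in pure strategies.
Gurvich and Naumova showed that a player can choose her part of such a NE,
a lexicographically safe (lexsafe) strategy, while unaware of the opponent's payoff.
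We determine how far tightness can be relaxed in these two statements
when the preferences are independent and uniformly random.
Define the defect $\delta$ of a game form with $p$ outcomes as the probability
that a random zero-sum game with this form has no saddle point.
Existence survives with no loss: there is a NE with probability at least $1-\delta$,
and this bound is asymptotically sharp.
Unawareness does not survive.
For $t\to\infty$, $t=o(p)$, we construct game forms with $\delta\le e^{-t}$ in which
any strategy chosen without knowing the opponent's preference
belongs to a NE with probability at most $(e+o(1))\,t/p$.
Lexsafe strategies achieve this probability, including the constant $e$,
in every game form with $\delta\le e^{-t}$.
To succeed in all these forms with a fixed probability strictly between $0$ and $1$,
$\Theta(p/t)$ bits from the opponent are necessary and sufficient,
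provided $t$ and $p/t$ exceed a constant.
\end{abstract}

\begin{keyword}
Nash equilibrium \sep game form \sep tightness \sep
lexicographically safe strategy \sep random game \sep communication.

AMS subjects: 91A05, 60C05, 68Q11
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{s-intro}
This section is informal; the terms used in it are defined in Section~\ref{s-def}.

A two-person game form $g$ is a table of outcomes in which
Alice chooses a row and Bob chooses a column.
It is {\em tight} if every zero-sum game with this form has a saddle point;
see Edmonds and Fulkerson \cite{EF70}.
Gurvich \cite{Gur75,Gur89} proved that then every game with form $g$
has a NE in pure strategies.
Gurvich and Naumova \cite{GN21} showed that a {\em lexsafe} strategy of Alice
always belongs to a NE, which can be computed by solving polynomially many win-lose games.
A closely related lexicographic argument was given by Le Roux \cite{LR14}.
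It is stressed in \cite{GN21} that a lexsafe strategy is determined
by $g$ and Alice's own preference.
So tightness gives two things: a NE exists,
and a player needs no information about the opponent to play her part in it.

Tightness is a demanding assumption.
If $g$ has $p$ outcomes then all $2^p$ win-lose games must have a winner,
and a single exception is already a game without a NE.
One may hope, however, that both conclusions hold for most preferences
if the assumption holds for most zero-sum games.
We call the fraction of zero-sum games without a saddle point
the {\em defect} $\delta(g)$.

For existence the hope is justified.
In every game form, a random game has a NE with probability at least $1-\delta(g)$,
however large $p$ is.
The two preferences may be correlated in any way that treats all outcomes alike.
In other words, zero-sum games are the least likely to have a pure NE.
Gurvich's theorem is the case $\delta(g)=0$.

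For unawareness the hope fails, and our main results measure the failure.
Let the preferences be independent and uniformly random.
A positive defect always exceeds $2^{-p}$.
Already with defect $2^{-0.99p}$, every strategy chosen without
knowledge of Bob's preference may fail with probability bounded away from~$0$.
With defect $e^{-t}$, where $t\to\infty$ and $t=o(p)$,
the best such strategy belongs to a NE, in the worst game form, with probability
\[
(e+o(1))\,t/p .
\]
Lexsafe strategies attain this value, so in the worst case they remain
asymptotically the best choice for an unaware player.
To raise the probability to a constant, Alice has to receive $\Theta(p/t)$ bits from Bob.
For example, there are game forms in which a NE exists
with probability at least $1-e^{-\sqrt p}$, and yet, to play a part in one
with probability $1/2$, either player needs order $\sqrt p$ bits from the other.

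Pure equilibria of random games have long been studied for the game form in which
all entries are distinct outcomes; see \cite{Gol57} for saddle points,
\cite{GGN68} for independent payoffs, and \cite{RS00} for correlated ones.
Communication lower bounds for pure NE in unrestricted games appear in \cite{CS04,HM10}.
Our question is modelled on the quantitative versions of Arrow's theorem \cite{Kal02,Mos12}.
We know of no earlier quantitative version of the theorems of \cite{Gur75} and \cite{GN21}.

Existence is treated in Section~\ref{s-ex} and the lower bounds in Section~\ref{s-low}.
Sections~\ref{s-lex} and~\ref{s-list} show that these bounds are sharp.
The last section contains further examples.

\section{Basic definitions}
\label{s-def}
\subsection{Game forms, preferences, and equilibria}
A {\em game form} is a surjection $g:X\times Y\to\Omega$, where
$X$ and $Y$ are the finite strategy sets of Alice and Bob and $|\Omega|=p$.
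The {\em support} $g(x)$ of $x\in X$ is the set of outcomes in row $x$;
the support $g(y)$ of $y\in Y$ is the set of outcomes in column $y$.
A strategy {\em forces} a set $D\subseteq\Omega$ if its support is contained in $D$,
and {\em avoids} $D$ if its support is disjoint from $D$.

A {\em game} consists of $g$ and two linear orders $\succ_A$, $\succ_B$ on $\Omega$,
the {\em preferences}.
A pair $(x,y)$ is a {\em NE} if $g(x,y)$ is Bob's best outcome in $g(x)$ and
Alice's best outcome in $g(y)$.
We then call $x$ and $y$ {\em equilibrium strategies}.
A NE is {\em simple} if $|g(x)\cap g(y)|=1$.
A game is {\em zero-sum} if the preferences are opposite, and its NE are then
called {\em saddle points}. Only pure strategies are considered.

\subsection{Tight game forms and lexsafe strategies}
A set $D\subseteq\Omega$ defines a {\em $\pm1$ game}, which Bob wins
if the outcome is in $D$ and Alice wins otherwise.
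We call $D$ {\em undetermined} if Bob cannot force it and Alice cannot avoid it.
A game form is {\em tight} if it has no undetermined set.
To {\em solve} a $\pm1$ game is to output a winning strategy of one of the players
or to report that there is none.

A strategy $x$ is {\em safer} than $x'$ if Alice's worst outcome in
the symmetric difference of $g(x)$ and $g(x')$ belongs to $g(x')$.
A strategy is {\em lexsafe} if no strategy is safer.
Our starting point is the following known result.

\begin{theorem}[\cite{Gur75,Gur89,GN21}]
\label{t-known}
Every game with form $g$ has a NE if and only if $g$ is tight.
In this case a lexsafe strategy of Alice is an equilibrium strategy
for every preference of Bob.
\end{theorem}

\subsection{The defect of a game form}
The {\em defect} $\delta(g)$ is the fraction of the $p!$ zero-sum games with form $g$
that have no saddle point. For real $t>0$, let $\cG(p,t)$ be the class of
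game forms with $p$ outcomes and $\delta(g)\le e^{-t}$.

We list the outcomes of an order from Alice's worst to her best.
If maxmin and minmax occupy places $a\le b$, then the initial segment of length $k$
is undetermined exactly when $a\le k<b$. Therefore
\begin{equation}
\label{e-def}
\delta(g)=\Pr[\text{a uniformly random order has an undetermined initial segment}].
\end{equation}
Thus $\delta(g)=0$ if $g$ is tight, and
$\delta(g)\ge 1/\binom{p}{\lfloor p/2\rfloor}>2^{-p}$ otherwise.

We also need a relative version. For $D\subseteq\Omega$, let $\delta_D$ be the probability
that a uniformly random order of $\Omega\setminus D$ has an initial segment $I$,
possibly empty, such that $D\cup I$ is undetermined.
Then $\delta_\emptyset=\delta(g)$, and $\delta_D=1$ if $D$ is undetermined.

\subsection{Random preferences and lists of strategies}
A random pair of preferences is {\em exchangeable} if its distribution does not change
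when the outcomes are renamed, in both orders simultaneously.
Section~\ref{s-ex} allows any exchangeable pair.
Everywhere else the two preferences are independent and uniformly random.

An {\em $L$-list} of Alice is a rule that assigns at most $L$ of her strategies
to each $\succ_A$. It {\em succeeds} if one of them is an equilibrium strategy of
$(g;\succ_A,\succ_B)$.
Let $s_A(g,L)$ be the largest success probability of an $L$-list, and
define $s_B(g,L)$ for Bob in the same way.
Random choices independent of $\succ_B$ do not help Alice,
since for each $\succ_A$ she can fix their best values.

Suppose that Bob knows both preferences and sends $b$ bits to Alice, who then picks a strategy.
The best probability that she picks an equilibrium strategy is exactly $s_A(g,2^b)$.
By Theorem~\ref{t-known}, $s_A(g,1)=s_B(g,1)=1$ for tight $g$.

A {\em clock} is an exponential random variable with mean $1$.
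We often generate a uniformly random order by giving the outcomes independent clocks.

\section{Defect and solvability}
\label{s-ex}
\subsection{An elimination procedure}
We maintain a partition $\Omega=D\cup R\cup Q$, where $D$ and $Q$ are the outcomes
discarded by Alice and by Bob, respectively.
We start from $(D_0,\Omega\setminus D_0,\emptyset)$, where $D_0$ is a set that Bob cannot force.
Until Section~\ref{s-list} only $D_0=\emptyset$ is needed.
If $R=\emptyset$, the procedure {\em fails}. Otherwise it tests two conditions:
\begin{enumerate}
\item[(a)] for some $\alpha\in R$, a strategy $y$ of Bob forces $D\cup\{\alpha\}$;
\item[(b)] for some $\beta\in R$, a strategy $x$ of Alice forces $Q\cup\{\beta\}$.
\end{enumerate}
If (a) is false, Alice moves her worst outcome of $R$ to $D$.
If (a) is true and (b) is false, Bob moves his worst outcome of $R$ to $Q$.
If both are true, the procedure {\em stops} and outputs $(x,y)$.

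At all times Bob cannot force $D$ and Alice cannot force $Q$.
Hence, if the procedure fails, the final $D$ is undetermined.
If it stops, then $g(x,y)\in(D\cup\{\alpha\})\cap(Q\cup\{\beta\})$, so $g(x,y)=\alpha=\beta$.
Bob prefers $\alpha$ to all of $Q$, and Alice prefers $\alpha$ to all of $D\setminus D_0$.
For $D_0=\emptyset$ this means that $(x,y)$ is a simple NE.

\begin{remark}
Such partitions are used to prove Gurvich's theorem in \cite{BG03,Gur18,GK18},
following ideas of \cite{BBM89,DS91}. In the version given in \cite{Gur18,GK18},
one first looks at Alice's worst outcome and then decides who discards.
The new point here is that this decision depends on the partition only.
\end{remark}

\begin{lemma}
\label{l-elim}
Suppose that at every step, conditionally on the previous steps, the discarded outcome
is uniformly distributed over $R$. Then the procedure fails with probability $\delta_{D_0}$.
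\end{lemma}

\begin{proof}
We build an order $\sigma$ of $\Omega\setminus D_0$.
An outcome discarded by Alice takes the lowest free place, and
one discarded by Bob takes the highest free place.
If the procedure stops, the free places are filled with $R$ uniformly at random.
At each step the place is determined by the previous steps,
and its occupant is uniform among the outcomes not yet placed.
Hence $\sigma$ is uniformly distributed.

Put $D_0$ below $\sigma$. If the procedure fails, the final $D$ is an undetermined
initial segment containing $D_0$. If it stops, then $y$ forces every initial segment
that contains $\alpha$, and $x$ avoids every other one.
\end{proof}

\subsection{The existence theorem}

\begin{theorem}
\label{t-exist}
For every game form $g$ and every exchangeable random pair of preferences,
the game has a simple NE with probability at least $1-\delta(g)$.
The elimination procedure finds one with probability exactly $1-\delta(g)$
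and solves at most $p(p+1)$ $\pm1$ games.
\end{theorem}

\begin{proof}
Each outcome has a pair of ranks, one in each preference.
Condition on the set of these $p$ pairs. By exchangeability, they are assigned to
the outcomes by a uniformly random bijection.
The previous steps determine who discards next and, hence, which pair of ranks is discarded.
They depend only on the part of the bijection revealed so far.
So the outcome carrying the next pair is uniform over $R$,
and Lemma~\ref{l-elim} applies with $D_0=\emptyset$.
Finally, a step solves at most $2|R|$ games.
\end{proof}

For opposite preferences the bound is an equality, by the definition of $\delta(g)$.
For independent preferences it is asymptotically sharp; see Proposition~\ref{p-sharp}.

\section{Almost tight game forms that require awareness}
\label{s-low}
\subsection{Summary}
We construct two families of game forms. In both, a small set $S$ of outcomes decides
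almost all zero-sum games, but every support of Alice contains many further outcomes.
These attract Bob, and they are rarely outcomes of a NE.
To play an equilibrium strategy, Alice has to know which of them to keep away from him.
The next lemma shows that a short list cannot replace this knowledge.

\begin{lemma}
\label{l-cover}
Let $S,A_1,\dots,A_L\subseteq\Omega$ and $|A_i\setminus S|\ge m\ge1$ for all $i$.
For a uniformly random order, the probability that the best element of some $A_i$
lies in $S$ is at most $|S|(1+\ln L)/m$.
\end{lemma}

\begin{proof}
Give the outcomes independent clocks $\zeta_\omega$, smaller values being better, and
set $M=\max_i\min_{\omega\in A_i\setminus S}\zeta_\omega$. Then
\[
\E M\le\int_0^\infty\min\{1,Le^{-mz}\}\,dz=\frac{1+\ln L}{m}.
\]
The event in question implies $\zeta_\omega<M$ for some $\omega\in S$.
Each such $\zeta_\omega$ is independent of $M$, so $\Pr[\zeta_\omega<M]\le\E M$.
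\end{proof}

\subsection{Sealed boxes}
Let $j,m\ge1$ and $j+m<p$. Partition $\Omega=S\cup T$ with $|S|=j$.
Alice puts $m+1$ distinct outcomes of $T$ into $m+1$ numbered sealed boxes, one in each.
Bob either names an outcome of $S$, which is then realized,
or names a box, whose content is then realized. See Figure~\ref{f-box}.

\begin{figure}[h]
\centering
$\begin{array}{|c|c|c|}
\hline
\omega_1&\omega_2&\omega_3\\ \hline
\omega_1&\omega_3&\omega_2\\ \hline
\omega_1&\omega_2&\omega_4\\ \hline
\omega_1&\omega_4&\omega_2\\ \hline
\omega_1&\omega_3&\omega_4\\ \hline
\omega_1&\omega_4&\omega_3\\ \hline
\end{array}$
\caption{Sealed boxes with $p=4$, $j=m=1$, and $S=\{\omega_1\}$.}
\label{f-box}
\end{figure}

Alice's supports consist of $S$ and any $m+1$ outcomes of $T$.
Bob's supports are $T$ and the singletons of $S$.
Hence $D$ is undetermined if and only if $D\cap S=\emptyset$ and $1\le|T\setminus D|\le m$.
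An order has such an initial segment exactly when $S$ lies among its $j+m$ best outcomes.
By (\ref{e-def}),
\begin{equation}
\label{e-box}
\delta(g)=\binom{j+m}{j}\Big/\binom{p}{j}\le\Big(\frac{j+m}{p}\Big)^{j}.
\end{equation}

\begin{theorem}
\label{t-box}
(i) For integers $1\le t<\lfloor p/e\rfloor$ there is a game form $g\in\cG(p,t)$ such that
\[
s_A(g,L)\le\frac{(t+1)(1+\ln L)}{\lfloor p/e\rfloor-t}\qquad\text{for all }L\ge1 .
\]
(ii) For every $\eta>0$ there is an $\eps>0$ such that, for all large $p$, some game form
with $p$ outcomes has $\delta(g)\le2^{-(1-\eta)p}$ and $s_A(g,1)\le1-\eps$.
\end{theorem}

\begin{proof}
Fix $\succ_A$, and with it Alice's list.
Let $S^*$ consist of $S$ and her best outcome in $T$.
The outcome of a NE is Alice's best in a support of Bob, so it lies in $S^*$.
Thus $x$ can be an equilibrium strategy only if Bob's best outcome in $g(x)$ lies in $S^*$.
Note that $|g(x)\setminus S^*|\ge m$ for every $x$.

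For (i), take $j=t$ and $m=\lfloor p/e\rfloor-t$, and apply (\ref{e-box})
and Lemma~\ref{l-cover} with $S^*$.

For (ii), take $j=\lfloor p/2\rfloor$ and $m=\lceil\eps p\rceil$.
A single strategy fails with probability at least $m/p\ge\eps$.
By (\ref{e-box}), $\delta(g)\le(p+1)2^{-p}\binom pm$, which is at most $2^{-(1-\eta)p}$
if $\eps$ is small and $p$ is large.
\end{proof}

\subsection{Both players may need to be aware}
Theorem~\ref{t-box} leaves open the possibility that in every almost tight game form
at least one of the two players can stay unaware. This is false too.

\begin{theorem}
\label{t-both}
Let $0<\eps\le1$, $c=\eps^2/10^4$, and let $t$ be an integer with $1\le t\le cp$.
There is a game form $g\in\cG(p,t)$ such that
$s_A(g,L)\le\eps$ and $s_B(g,L)\le\eps$ whenever $1+\ln L\le cp/t$.
\end{theorem}

\begin{proof}
Identify $\Omega$ with $\mathbb{Z}_p$ and set $m=\lfloor\eps p/20\rfloor$.
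Since $cp\ge1$, we have $m\ge\eps p/21$ and $96t+1\le97cp\le m$.
Choose disjoint sets $S,T\subseteq\Omega$ with $|S|=96t+1$ and $|T|=4m$.
The players have the same strategies, of two kinds:
\begin{itemize}
\item an {\em ordinary} strategy is a pair $(P,\phi)$, where $P\subseteq S$, $|P|=48t+1$,
and $\phi:\{1,\dots,m\}\to T$ is an injection;
\item a {\em wild} strategy is a pair $(i,z)$, where $1\le i\le m$ and $z\in\mathbb{Z}_p$.
\end{itemize}
Ordinary strategies $(P,\phi)$ and $(P',\phi')$ result in the first element of
$P\cap P'\neq\emptyset$ in a fixed numbering of $S$.
Strategies $(P,\phi)$ and $(i,z)$ result in $\phi(i)$, whoever plays which.
Wild strategies $(i,z)$ and $(i',z')$ result in $z+z'$.
The support of a wild strategy is $\Omega$.
The support of $(P,\phi)$ consists of the image of $\phi$ and a subset of $P$.

To estimate the defect, order the outcomes by independent values uniform on $[0,1]$.
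Let $v$ be the median value in $S$. Suppose that $T$ has at least $m$ values above $v$
and at least $m$ below $v$. Then, by ordinary strategies, Alice guarantees at least $v$
and Bob guarantees at most $v$, so there is a saddle point.
Otherwise one of four events occurs: more than half of $S$ is below $3/8$;
more than half of $S$ is above $5/8$; less than a quarter of $T$ is below $3/8$;
less than a quarter of $T$ is above $5/8$.
By Hoeffding's inequality \cite{Hoe63}, the mean of $k$ independent $0,1$-variables
deviates from its expectation by at least $1/8$ in a given direction
with probability at most $e^{-k/32}$.
As $|T|\ge|S|>96t$, we get $\delta(g)\le4e^{-3t}\le e^{-t}$.

In a NE with two wild strategies, the players have the same best outcome in $\Omega$.
In a NE with exactly one wild strategy, the outcome lies in $T$ and is
the best in $\Omega$ for the other player.
So a NE involving a wild strategy exists with probability at most $(1+8m)/p\le\eps/2$.
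Every other NE has its outcome in $S$.
By Lemma~\ref{l-cover}, an $L$-list of either player contains a strategy from such a NE
with probability at most $97t(1+\ln L)/m\le97\cdot21\,c/\eps\le\eps/2$.
\end{proof}

\section{Lexicographically safe strategies in almost tight game forms}
\label{s-lex}
\subsection{Summary}
We show that lexsafe strategies match the bound of Theorem~\ref{t-box}(i) for $L=1$.
The idea is to compare two processes.
To find her maxmin, Alice discards outcomes from the worst upwards and
stops at the first one that she cannot discard.
To find a lexsafe strategy, she skips that outcome and goes on.
As long as few outcomes have to be skipped, the second process is close to the first,
and the first is controlled by the defect.

\subsection{Alice's scan}
For a set $D$ that Bob cannot force, define the {\em guarded} and the {\em free} outcomes:
\[
G(D)=\{\omega\notin D\mid\text{Bob can force }D\cup\{\omega\}\},\qquad
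F(D)=\Omega\setminus(D\cup G(D)).
\]
In her {\em scan}, Alice starts with $D=\emptyset$ and goes through the outcomes
from her worst to her best. She skips the current outcome if it is guarded
and adds it to $D$ otherwise.
This produces sets $D_i=\{d_1,\dots,d_i\}$, $i=0,1,\dots$, none of which Bob can force.
The sets $G(D_i)$ increase and the sets $F(D_i)$ decrease.
A free outcome has not been scanned yet, so $d_{i+1}$ is Alice's worst outcome in $F(D_i)$.
Given $d_1,\dots,d_i$, her order on $F(D_i)$ is uniformly random.

\begin{lemma}
\label{l-guard}
If $x$ avoids $D_i$, then $G(D_i)\subseteq g(x)$.
If, in addition, Bob's best outcome in $g(x)$ belongs to $G(D_i)$,
then $x$ is an equilibrium strategy.
\end{lemma}

\begin{proof}
Let $\omega\in G(D_i)$, let $l\le i$ be the least index with $\omega\in G(D_l)$,
and let $y$ force $D_l\cup\{\omega\}$.
Since $x$ avoids $D_l$, we have $g(x,y)=\omega$.
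Either $l=0$, or $\omega$ was still free when $d_l$ was scanned.
In both cases Alice prefers $\omega$ to all of $D_l$, so $\omega$ is her best outcome in $g(y)$.
If $\omega$ is also Bob's best outcome in $g(x)$, then $(x,y)$ is a NE.
\end{proof}

\subsection{The success probability of a lexsafe strategy}

\begin{theorem}
\label{t-lex}
Let $t\ge1$ and $g\in\cG(p,t)$. A lexsafe strategy of Alice is an equilibrium strategy
with probability at least
\[
\Big(1-\frac1t\Big)\frac{t-\ln t}{p/e+t+1}.
\]
\end{theorem}

\begin{proof}
Let $k$ be the largest index such that some strategy $x$ avoids $D_k$.
A lexsafe strategy $x^*$ avoids $D_k$ too.
Indeed, otherwise take the least $l\le k$ with $d_l\in g(x^*)$.
All outcomes worse than $d_l$ lie in $D_{l-1}\cup G(D_{l-1})$, and on this set
$g(x)$ and $g(x^*)$ agree, by Lemma~\ref{l-guard}. Then $x$ is safer than $x^*$, a contradiction.

Set $n=|G(D_k)|$ and $r=p-k\ge|g(x^*)|$.
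By Lemma~\ref{l-guard}, given $\succ_A$, strategy $x^*$ succeeds with probability at least $n/r$.
Fix $0<\theta<1$. We bound the probability that $n\le\theta r$.

If $n\le\theta r$ then $F(D_k)\ne\emptyset$, so $D_{k+1}$ exists, and it is undetermined.
Call the sequences $(d_1,\dots,d_{k+1})$ that arise in this way {\em bad}.
The scan begins by adding a given bad sequence with probability
\[
\prod_{i=0}^{k}\frac1{|F(D_i)|}\le\prod_{a=r}^{p}\frac1{a-n},
\]
while a uniformly random order begins with it with probability $\prod_{a=r}^p1/a$.
The logarithm of the ratio of these two probabilities is at most
\[
\sum_{a=r}^p\frac{n}{a-n}\le\frac{\theta}{1-\theta}\sum_{a=r}^p\frac ra
\le\frac{\theta}{1-\theta}\Big(1+r\ln\frac pr\Big)
\le\frac{\theta}{1-\theta}\Big(1+\frac pe\Big).
\]
No bad sequence is a proper prefix of another, since Alice can avoid
every proper prefix of a bad sequence but not the whole of it.
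So, by (\ref{e-def}), the probabilities that a random order begins with
the various bad sequences sum to at most $e^{-t}$.
Put $s=t-\ln t$ and $\theta=s/(s+1+p/e)$. We obtain $\Pr[n\le\theta r]\le e^{s-t}=1/t$.
Hence $x^*$ succeeds with probability at least $(1-1/t)\theta$.
\end{proof}

\section{Determining a short list of strategies}
\label{s-list}
\subsection{Summary}
We now match the lower bounds on the length of a successful list.

\begin{theorem}
\label{t-list}
For every $\eps>0$ there is a constant $C$ with the following property.
If $t\ge C$ and $g\in\cG(p,t)$, then $s_A(g,L)\ge1-\eps$ for some $L\le e^{Cp/t}$.
\end{theorem}

Alice interrupts her scan at a suitable moment, when some number $n$ of outcomes are guarded.
Bob prefers about $p/n$ outcomes to his best guarded one, and she would like to avoid them.
If $n$ is large, she can afford to list all possibilities for this small set.
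If $n$ is small, she lists the results of many random continuations of the scan,
and one of them discards the right outcomes.

If $t>p$ then $\delta(g)<2^{-p}$, so $g$ is tight and $L=1$ suffices. Thus, let $t\le p$.
Throughout the proof, $0<\eta<1/10$ is small in terms of $\eps$, $\gamma=\ln(1/\eta)$,
and $t$ is large in terms of $\eta$.

\subsection{The scan in continuous time}
Generate $\succ_A$ by independent clocks $\xi_\omega$, smaller values being worse,
and scan $\omega$ at time $\xi_\omega$.
Let $D(s)$ be the set of outcomes added up to and including time $s$. Put
\[
n(s)=|G(D(s))|,\qquad H(s)=\int_0^sn(z)\,dz .
\]
The function $n(s)$ is non-decreasing. It is eventually positive, since at the end
no outcome is free and $D(s)\neq\Omega$.
For $h>0$, let $\tau_h$ be the time with $H(\tau_h)=h$.
This is a stopping time, and $n(\tau_h)\ge1$.
We use the lack of memory of clocks in two ways.
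\begin{enumerate}
\item[(M1)] Given the past at time $\tau_h$, the remaining waiting times of
the outcomes not yet scanned are independent clocks.
\item[(M2)] The waiting times from becoming guarded to being scanned are
independent clocks, and they are independent of the whole trajectory $D(\cdot)$.
\end{enumerate}
To see (M2), give an outcome a fresh clock at the moment when it becomes guarded.
This does not change the distribution of the process, and the fresh clocks do not affect $D(\cdot)$.

\begin{lemma}
\label{l-weight}
For every $h>0$ we have $\E\,\delta_{D(\tau_h)}\le e^{h-t}$.
In particular, Alice can avoid $D(\tau_h)$ with probability at least $1-e^{h-t}$.
\end{lemma}

\begin{proof}
By (M2), given the trajectory, the probability that no outcome is skipped
up to time $\tau_h$ equals $e^{-H(\tau_h)}=e^{-h}$.
If none is skipped, then $D(\tau_h)$ is an initial segment of $\succ_A$ and, by (M1),
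the other outcomes follow in uniformly random order.
Hence (\ref{e-def}) gives $\delta(g)\ge e^{-h}\,\E\,\delta_{D(\tau_h)}$.
If Alice cannot avoid $D(\tau_h)$, this set is undetermined and $\delta_{D(\tau_h)}=1$.
\end{proof}

\subsection{Choosing the moment}
For real $\nu>0$ define
\[
q(\nu)=e^{-\nu/(\eta^2t)},\qquad\Delta(\nu)=-\ln(1-q(\nu)),\qquad
\psi(\nu)=\Delta(\nu)+\gamma/\nu .
\]
The function $\Delta$ is decreasing, so
\begin{equation}
\label{e-int}
\nu\Delta(\nu)\le\int_0^\infty\Delta(z)\,dz=\frac{\pi^2}{6}\eta^2t\le2\eta^2t .
\end{equation}
Call a time $s$ {\em unstable} if $1\le n(s)<t^2$ and $n\big(s+\psi(n(s))\big)>(1+\eta)\,n(s)$.

\begin{lemma}
\label{l-stable}
Let $h$ be uniform on $(0,t/4)$ and independent of the clocks.
Then $\tau_h$ is unstable with probability at most $12\eta$.
\end{lemma}

\begin{proof}
Fix the trajectory. The unstable times form a finite union of intervals $[a,b)$.
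Let $s_1$ be the first unstable time, $s_1'$ the first time at which $n(\cdot)$ exceeds
$(1+\eta)n(s_1)$, $s_2$ the first unstable time not before $s_1'$, and so on.
The intervals $[s_k,s_k')$ cover all unstable times.
With $\nu_k=n(s_k)$, the function $H$ grows on $[s_k,s'_k)$ by at most $(1+\eta)\nu_k\psi(\nu_k)$.

Set $\nu_0=0$. Since $\nu_k>(1+\eta)\nu_{k-1}$ and $1\le\nu_k<t^2$, there are at most
$1+2\ln t/\ln(1+\eta)$ intervals. By (\ref{e-int}),
\[
\sum_k\nu_k\Delta(\nu_k)\le\frac{1+\eta}{\eta}\sum_k(\nu_k-\nu_{k-1})\Delta(\nu_k)
\le2(1+\eta)\eta t .
\]
So the values $h$ for which $\tau_h$ is unstable have measure at most
\[
2(1+\eta)^2\eta t+(1+\eta)\gamma\Big(1+\frac{2\ln t}{\ln(1+\eta)}\Big)\le3\eta t .
\]
It remains to divide by $t/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{t-list}}
Choose $h$ as in Lemma~\ref{l-stable} and write $\tau=\tau_h$, $D=D(\tau)$, $n=n(\tau)$.
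Generate $\succ_B$ by independent clocks $\zeta_\omega$, smaller values being better, and set
\[
Z=\{\omega\in\Omega\mid\zeta_\omega\le\gamma/n\},\qquad K=\frac{\gamma p}{\eta n}.
\]
Thus $Z$ consists of several best outcomes of Bob.
Call $Z$ {\em regular} if it meets $G(D)$ and $|Z|\le K$.
The first condition fails with probability $e^{-\gamma}=\eta$.
The second fails with probability at most $\eta$, by Markov's inequality.
Alice does not know $Z$. She builds her list in one of two ways, depending on $n$.

\medskip
{\em Case 1: $n\ge t^2$.}
For every set $Z'$ with $|Z'|\le K$, Alice lists one strategy avoiding $D\cup Z'$, if there is one.
The length of the list is at most
\[
\sum_{k\le K}\binom pk\le t^K(1+1/t)^p\le e^{K\ln t+p/t}\le e^{2p/t}.
\]

For the analysis, run the elimination procedure from the partition $(D,\Omega\setminus D,\emptyset)$.
Condition (a) holds as long as $R$ meets $G(D)$.
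So Alice discards only after Bob has discarded all of $G(D)$, and then $R\subseteq F(D)$.
Given $h$ and the past at time $\tau$, her order on $F(D)$ is uniform, by (M1), and
independent of Bob's uniform order.
Hence every discarded outcome is uniform over the current $R$.
By Lemmas~\ref{l-elim} and~\ref{l-weight}, the probability that Case~1 occurs and
the procedure fails is at most $\E\,\delta_D\le e^{-3t/4}$.

Suppose that $Z$ is regular and that the procedure stops at $(D',R,Q)$
with output $(x,y)$ and outcome $\alpha$. We show that the list succeeds.
Since $x$ avoids $D$, its support contains $G(D)$ and so meets $Z$.
As $\alpha$ is Bob's best outcome in $g(x)$, all outcomes that he prefers to $\alpha$
lie in $Z'=Z\setminus g(x)$.
Next, before Alice discards anything, Bob has discarded an element of $Z$,
and from then on all remaining outcomes lie in $Z$. Hence $D'\setminus D\subseteq Z'$.

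Strategy $x$ avoids $D\cup Z'$, so the list contains some $x'$ that avoids this set.
Then $x'$ avoids $D'$. Therefore $g(x',y)=\alpha$, and $\alpha$ is Bob's best outcome in $g(x')$.
If $\alpha\in G(D)$, then $x'$ is an equilibrium strategy by Lemma~\ref{l-guard}.
If $\alpha\in F(D)$, then Alice prefers $\alpha$ to all of $D$,
as well as to all of $D'\setminus D$, so $(x',y)$ is a NE.

\medskip
{\em Case 2: $n<t^2$.}
Write $q=q(n)$ and $\psi=\psi(n)$.
In a {\em trial}, Alice picks a set $W\subseteq F(D)$ by taking each element independently
with probability $q$. She orders $W$ uniformly at random and continues the scan from $D$
through $W$ in this order. Let $D^*$ be the resulting set.
If she can avoid $D^*$, she lists a strategy that does so. She makes
\[
L=\big\lceil2\gamma\,e^{\gamma p/(\eta^3t)}\big\rceil
\]
independent trials.

Let $U=Z\cap F(D)$. Call a trial {\em lucky} if $U\subseteq D^*$ and Alice can avoid $D^*$.
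Suppose that $Z$ is regular and $x$ comes from a lucky trial.
Then $g(x)$ contains $G(D)$ and so meets $Z$. Hence Bob's best outcome in $g(x)$ lies in
$Z\setminus(D\cup U)\subseteq G(D)$, and the list succeeds by Lemma~\ref{l-guard}.

A lucky trial has $U\subseteq W$. So, given $D$ and $U$, a trial is lucky with probability
$q^{|U|}\rho$, where $\rho=\rho(D,U)$ is the probability of luck for the {\em planted} trial,
which uses $W\cup U$ in place of $W$. We claim that
\begin{equation}
\label{e-rho}
\E\big[(1-\rho)\mathbf 1_{\{n<t^2\}}\big]\le12\eta+\eta\gamma+e^{-t/2}.
\end{equation}

Given $D$, the set $W\cup U$ contains each element of $F(D)$ independently with probability
$1-(1-q)e^{-\gamma/n}=1-e^{-\psi}$.
Given this set and its order, each of its elements belongs to $U$ independently with probability
$\theta=(1-e^{-\gamma/n})/(1-e^{-\psi})$.
Now follow Alice's own scan during $(\tau,\tau+\psi]$, and mark each outcome of $F(D)$
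scanned in this period independently with probability $\theta$.
By (M1), the pair $(U,D^*)$ of the planted trial has the same distribution, given $D$,
as the pair formed by the marked set and $D(\tau+\psi)$.
So the left side of (\ref{e-rho}) is the probability that $n<t^2$ and
either a marked outcome is skipped or Alice cannot avoid $D(\tau+\psi)$.
We cover this event by three events; in each, $n<t^2$ is assumed.
\begin{itemize}
\item The time $\tau$ is unstable.
By Lemma~\ref{l-stable}, this has probability at most $12\eta$.

\item The time $\tau$ is not unstable, and a marked outcome is skipped.
Fix $h$ and the trajectory. At most $\eta n$ outcomes become guarded during $(\tau,\tau+\psi]$.
By (M2), each of them is scanned in this period with probability at most $1-e^{-\psi}$,
and it is then marked with probability $\theta$.
The total is at most $\eta n(1-e^{-\gamma/n})\le\eta\gamma$.

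\item The time $\tau$ is not unstable, and Alice cannot avoid $D(\tau+\psi)$.
By (\ref{e-int}), $H(\tau+\psi)\le t/4+(1+\eta)(2\eta^2t+\gamma)<t/2$.
So she cannot avoid $D(\tau_{t/2})$ either.
By Lemma~\ref{l-weight}, this has probability at most $e^{-t/2}$.
\end{itemize}
This proves (\ref{e-rho}). By Markov's inequality, the probability that $n<t^2$ and $\rho<1/2$
is at most twice its right side.
If $\rho\ge1/2$ and $Z$ is regular, each trial is lucky with probability at least
$q^K/2=e^{-\gamma p/(\eta^3t)}/2$.
Then all $L$ trials are unlucky with probability at most $e^{-\gamma}=\eta$.

\medskip
Adding up the exceptional events, the list fails with probability at most
\[
2\eta+e^{-3t/4}+2\big(12\eta+\eta\gamma+e^{-t/2}\big)+\eta ,
\]
which is below $\eps$ for small $\eta$ and large $t$.
The list does not depend on $\succ_B$. Since $p/t\ge1$, in both cases its length
is at most $e^{Cp/t}$ with $C$ depending only on $\eta$. \qed

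\subsection{The cost of unawareness}
Theorems~\ref{t-box}(i), \ref{t-lex}, and~\ref{t-list} together give the following.

\begin{theorem}
\label{t-main}
Let $t$ be a positive integer, and let the preferences be independent and uniformly random.

(i) If $t\to\infty$ and $t/p\to0$, then
$\inf_{g\in\cG(p,t)}s_A(g,1)=(e+o(1))\,t/p$,
and lexsafe strategies attain this asymptotic guarantee.

(ii) For every $0<a<1$ there is a constant $C$ such that, for $C\le t\le p/C$,
the least number of bits $b$ with $s_A(g,2^b)\ge a$ for all $g\in\cG(p,t)$ satisfies
$p/(Ct)\le b\le Cp/t$. \qed
\end{theorem}

\section{Examples}
\label{s-examples}
\subsection{Latin squares with exits}
Let $2\le m\le p$. Take a Latin square on $m$ outcomes and add one constant row
for each of the other $p-m$ outcomes.

\begin{proposition}
\label{p-sharp}
This game form has defect $m/p$. With independent uniformly random preferences
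it has no NE with probability $(m-1)/p$.
\end{proposition}

\begin{proof}
Every column has support $\Omega$, so the outcome of a NE must be Alice's best outcome $\omega$.
If $\omega$ fills a constant row, a NE exists.
Otherwise, which happens with probability $m/p$, a NE exists if and only if
$\omega$ is Bob's best outcome in the square.
This has probability $0$ for opposite preferences and $1/m$ for independent ones.
\end{proof}

Thus Theorem~\ref{t-exist} is sharp up to $1/p$ on these forms.
The example also explains our definition of the defect.
At most a fraction $2^{m-p}$ of all subsets of $\Omega$ are undetermined.
For $m=p-\lfloor\sqrt p\rfloor$ this fraction tends to $0$, but so does the probability of a NE.
Hence the defect cannot be replaced by the plain fraction of $\pm1$ games without a winner.

\subsection{Overlapping majorities}
Theorem~\ref{t-exist} has no converse.
Let $p$ be even. Each player names a set of $p/2+1$ outcomes and a residue modulo $p!$.
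The sum of the residues, reduced modulo the size of the intersection of the two sets,
selects an outcome from this intersection.
The support of a strategy is the named set.
So every set of size $p/2$ is undetermined, and $\delta(g)=1$.
Yet any outcome in the better half of both preferences is the outcome of a NE:
each player names it together with $p/2$ outcomes that are worse for the opponent,
and the residues select it.
Hence a NE exists with probability at least $1-1/\binom p{p/2}$.

\subsection{Veto voting with missing cards}
Almost tight game forms arise by perturbing the veto voting schemes of \cite{GN21}.
Alice and Bob distribute $\mu_A$ and $\mu_B$ cards among the outcomes.
An outcome $\omega$ that receives at least $\lambda_\omega$ cards is vetoed, and
$g$ selects any outcome that is not. All these numbers are positive integers.
Let $\mu=\mu_A+\mu_B$ and $\sum_\omega\lambda_\omega=\mu+1+d$ with $d\ge0$.
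The tight schemes of \cite{GN21} have $d=0$.

In general, a set $D$ can be undetermined only if
$\mu_A<\sum_{\omega\in D}\lambda_\omega\le\mu_A+d$.
For fixed $\mu$, each $D$ satisfies this for at most $d$ values of $\mu_A$.
By (\ref{e-def}), the average defect over the $\mu-1$ ways to split the cards
is at most $d(p-1)/(\mu-1)$.
So, if $\mu$ is much larger than $dp$, most splits give almost tight game forms,
and Theorems~\ref{t-exist}, \ref{t-lex}, and~\ref{t-list} apply to them.

\end{document}
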